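# Universal Packet Scheduling: How Many Packets Can Be on Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

*If no scheduler can replay every schedule, what fraction of a schedule can always be replayed?* Mittal, Agarwal, Ratnasamy and Shenker showed that perfect black-box replay is possible with two congestion points per packet and impossible with three. They asked for bounds on the number of overdue packets. We answer this in the worst case, for equal-size packets that cross at most $k$ congestion points (routers with nonzero transmission time).

No deterministic scheduler can guarantee that more than a $1/(k-1)!$ fraction of the packets is on time. This holds even when the original schedule is FIFO, with simultaneous arrivals suitably ordered. In slotted networks with equal link speeds, a new scheduler matches this ceiling up to a factor $e^{o(k)}$. For arbitrary link speeds, a simpler one guarantees $(k+4)^{-k}$. With randomization, and a schedule fixed in advance, the optimal expected fraction is $\Theta(1/k)$.

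## 1 Introduction

Mittal et al. [1] proposed judging a packet scheduler by its ability to *replay* the others. Each packet is told when it left the network in some original schedule, and it must leave no later in the replay. They proved that Least Slack Time First (LSTF) always succeeds with two congestion points per packet, and that no deterministic scheduler always succeeds with three.

This impossibility looks mild. Their counter-example forces one packet out of ten to be overdue, and in most of their simulations over 97% of the packets are on time. One might therefore hope to extend their positive theorem to long paths by excusing a small fraction of the packets. Bounding the number of overdue packets is one of their open questions.

We show that there is no such extension. Any deterministic scheduler can be made to miss essentially half of its targets with three congestion points, five sixths with four, and $719/720$ with seven. The input is not overloaded, since the original schedule meets every target. The scheduler may know the topology and each packet's whole path, and its headers may be arbitrarily long.

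We then show that, for equal-size packets, this decay is close to the truth and is caused by determinism. Deterministic schedulers can achieve $k^{-k}e^{-O(k)}$, and randomized ones can achieve order $1/k$. These are worst-case results over all networks, so they do not conflict with the simulations in [1].

We give the model and results in §2, related work in §3 and open questions in §4. The appendix contains the proofs.

## 2 Theory: Replaying Part of a Schedule

### 2.1 Definitions and Overview

**Network Model:** We use the store-and-forward model of [1], with packets of equal size. A packet $p$ enters at time $i(p)$ and follows a simple path $path(p)$. Router $\alpha$ sends one packet at a time, with transmission time $T_\alpha\ge0$. Links have arbitrary propagation delays.

A *congestion point* is a router with $T_\alpha>0$. Other routers forward instantly. The text of [1] describes a congestion point as a node where a packet has to wait. Its examples count every router with nonzero transmission time, including one where nothing waits in the original schedule ($\alpha_1$ in its Appendix G.3). We follow the examples.

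**Schedules:** A schedule gives an output time $o(p)$ to each of finitely many packets. It is *viable* if nonpreemptive routers, which may idle, can produce it. The *slack* $s_p$ is the total queueing delay of $p$ in this original schedule. A schedule is *slotted* if every congestion point has $T_\alpha=1$ and all propagation delays, input times and output times are integers.

**Black-Box Schedulers:** The ingress computes the header of $p$ from $i(p)$, $o(p)$ and $path(p)$. Routers know the network and the bound $k$. They may rewrite headers and preempt transmissions. Information travels only with the packets.

Our ceilings also allow routers to have unlimited memory, synchronized clocks and different programs, and to drop packets. Our algorithms need none of these powers.

**On-Time Fraction:** A packet is *on time* if it exits by $o(p)$ in the replay. Let $f(k)$ be the supremum of the on-time fractions that a deterministic black-box scheduler can guarantee, over all networks and all viable schedules with at most $k$ congestion points per packet. Define $f_{\rm slot}(k)\ge f(k)$ in the same way for slotted schedules. Define $f_{\rm rand}(k)$ using the expected fraction under a randomized scheduler, with the schedule fixed before the random bits are drawn.

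In this notation, [1] gives $f(1)=f(2)=1$ and $f(3)\le 9/10$.

### 2.2 Theoretical Results

**A factorial ceiling:** The first result holds even when the targets are relaxed.

**Theorem 1.** *Let $k\ge2$, $\kappa\ge1$, $d\ge0$ and $\varepsilon>0$. There is a network with the following property. For every deterministic black-box scheduler, some viable slotted schedule with $k$ congestion points per packet has a replay in which at most a fraction*
$$\frac{\kappa^{k-1}}{(k-1)!}+\varepsilon$$
*of the packets have queueing delay at most $\kappa s_p+d$. The original schedule is FIFO, with a suitable order on simultaneous arrivals. In particular,*
$$f(k)\le f_{\rm slot}(k)\le \frac1{(k-1)!}.$$
(Proof in Appendix B.)

Forgiving lateness of one transmission time, as the second metric in [1] does, therefore leaves the ceiling unchanged. Even if every slack is multiplied by $k/3$, the guaranteed fraction is exponentially small in $k$.

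**Schedulers that approach the ceiling:** LSTF guarantees no positive fraction once $k=3$ (Appendix F). Schedulers that give up on some packets do better.

**Theorem 2.** *For equal-size packets and arbitrary link speeds, $f(k)\ge(k+4)^{-k}$.* (Proof in Appendix C.)

**Theorem 3.** *For every $0<\gamma<e$ and all sufficiently large $k$, a nonpreemptive deterministic scheduler guarantees a fraction $(\gamma/k)^k$ on viable slotted schedules. Hence*
$$f_{\rm slot}(k)=\frac{e^{-o(k)}}{(k-1)!}.$$
(Proof in Appendix D.)

**The cost of determinism:** Determinism is among the constraints that [1] places on a universal scheduler. Removing it changes the decay from factorial to inverse linear.

**Theorem 4.** *For equal-size packets and arbitrary link speeds,*
$$\frac1{32k}\le f_{\rm rand}(k)\le\frac{10}{k+4}.$$
*The algorithm uses only private randomness at the ingress. The ceiling holds even for slotted schedules and shared randomness.* (Proof in Appendix E.)

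**Main Takeaway:** *In the worst case, almost no packet on a long path can be replayed on time. The best deterministic guarantee is $e^{-k\ln k+O(k)}$, and the best randomized guarantee is $\Theta(1/k)$.*

**Intuition:** Let $m$ packets, each with slack $m-1$, reach a router together. They leave with their waiting times spread over the whole slack. A deterministic scheduler is predictable, so we can route packets that have waited equally long to the same next router, where they collide again. After $k-1$ collisions, the used fraction of the slack is at best a sum of $k-1$ independent uniform variables. That sum is at most $1$ with probability $1/(k-1)!$.

The original schedule pays only once, because it picks an order at the first router that separates the packets at the next $k-2$ routers. The last router equalizes the delays, so $o(p)$ reveals nothing about that order.

The survivors in this example are the packets that spend little slack at every hop. Accordingly, within each of its priority classes, the scheduler of Theorem 3 favors packets that have used the *smallest* fraction of their slack. On packets of equal slack, this reverses the preference of LSTF.

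## 3 Related Work

The counter-examples in [1] already use a final congestion point to hide an earlier ordering decision. Our construction builds on that device.

The closest quantitative result we know is for online set packing. For sets of size $k$ and conflicts of size $\sigma$, Emek et al. [2] prove a deterministic lower bound of $\sigma^{k-1}$ on the competitive ratio and a randomized upper bound of $k\sqrt\sigma$. The idea of making survivors meet one another appears there. In that problem one lost conflict is fatal, future conflicts are hidden, and the input may be overloaded. Here packets can wait, they carry their future paths, and all of them can be on time.

For worst-case traffic with end-to-end deadlines and paths of length $L$, an $\Omega(1/\log L)$ fraction of the optimum is achievable when link capacities are large [3, 4]. Those algorithms consult link loads across the network, which a black-box scheduler cannot do. Stronger guarantees are known for stochastic traffic [5].

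We use several known tools:

- Random initial delays are due to Leighton, Maggs and Rao [6]. They also proved a delay lower bound for deterministic rules that ignore the rest of a packet's route.
- Per-hop deadlines are a standard way to meet end-to-end ones (see [7]).
- Priority for packets near their destination was analyzed for throughput in [8].
- Our pigeonhole step is the usual product Ramsey argument, used to neutralize node names in the spirit of [9].
- Lemma 1 rests on the classical $1/e$ oscillation criterion for delay differential equations (see [10]). We include its proof.

## 4 Open Questions and Future Work

**Exact Values:** Our bounds on $f(3)$ are $1/343$ and $1/2$. *What is its value? Does Theorem 3 hold without slots?*

**Network Size:** To handle schedulers that depend arbitrarily on router names, Theorem 1 uses a network whose size is a tower of exponentials, although each hard schedule uses only a small part of it. *How small can the network be?*

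**Packet Sizes:** The ceilings remain valid when packet sizes may differ, but our algorithms assume equal sizes. *What can be guaranteed for arbitrary sizes?*

# Appendix

## A Notations

- $[n]=\{1,\dots,n\}$ and $y^+=\max(y,0)$.
- The *waiting* of a packet is the queueing delay it has accumulated so far in the replay. It is on time exactly when its final waiting is at most $s_p$.
- At a given router, $r_p$ is the time at which $p$ would arrive in an empty network. The *window* of $p$ there is $[r_p,r_p+s_p]$.
- The congestion points of each packet are numbered consecutively so that the last has number $k$. These numbers are its *stages*.
- $N_j$ is the number of packets whose first stage is $j$, and $N=\sum_jN_j$. Packets with no congestion point are always on time, and we ignore them.
- Our algorithms mark packets *live* or *dead*. Dead packets use only the capacity that live packets leave idle.

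**Observation 1:** At a congestion point $\alpha$, the original schedule starts each packet within its window, and these starts are at least $T_\alpha$ apart. Hence an interval of length $D$ contains the windows of at most $D/T_\alpha+1$ packets.

## B Factorial Ceiling for Deterministic Schedulers

### B.1 The Network and the Original Schedules

Let $h=k-1$. Fix integers $m\ge2$, $u\ge0$, $R\ge m$ and $n_1,\dots,n_h\ge m$. Let $X=[n_1]\times\dots\times[n_h]$. For $x\in X$, write $x_{-j}$ for $x$ with coordinate $j$ deleted.

For each *round* $t\in\{0,\dots,R-1\}$ and each $x\in X$ there is a potential packet $p(t,x)$. It enters at time $t$ through its own ingress and crosses the congestion points
$$\alpha(t,1,x_{-1}),\ \dots,\ \alpha(t,h,x_{-h}),\ \beta(x).$$
The network is the union of these paths. Congestion points have transmission time $1$, and propagation delays are $0$.

A *box* is a set $A=A_1\times\dots\times A_h\subseteq X$ with every $|A_j|=m$. Its input consists of the packets $p(t,x)$ with $x\in A$. A *$j$-line* is a set of $m$ points of $A$ that differ only in coordinate $j$. In each round, the packets sharing a stage-$j$ router form a $j$-line, for $j\le h$.

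**Original schedule:** Let $\sigma(x)$ be the sum over $j$ of the rank of $x_j$ in $A_j$. Define the *phase*
$$\varphi(t,x)=(\sigma(x)-t)\bmod m\ \in\{0,\dots,m-1\}.$$
For fixed $t$, the phases on any line are distinct.

At stage $1$ the packets of a line arrive together. Serve them in order of phase, so that each waits for time $\varphi$. At stage $j\in\{2,\dots,h\}$ the packets of a line arrive at the distinct integer times $t+j-1+\varphi$, and none waits.

Packet $p(t,x)$ reaches $\beta(x)$ at time $b+h$, where $b=t+\varphi$ is the least integer $\ge t$ congruent to $\sigma(x)$ modulo $m$. Thus the rounds in $(b-m,b]$ arrive at $\beta(x)$ as one batch, and batches are $m$ time units apart. Serve each batch in order of $t$.

Call round $t$ *regular* if $t\ge m-1$. A packet of a regular round waits at $\beta(x)$ for $t-(b-m+1)=m-1-\varphi$. Its slack is therefore $m-1$, and its output time is $t+k+m-1$, **whatever the box is**. The schedule is viable, slotted and FIFO.

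### B.2 Main Proof

Fix a deterministic scheduler, and consider only regular rounds. If $p(t,x)$ finishes stage $j\le h$ at time $\tau$ in the replay, put
$$\omega_j(t,x)=\min\{u+1,\ \lfloor\tau-t-j\rfloor\}.$$
Put $\omega_j=u+1$ if it never finishes, and $\omega_0=0$. This rounded waiting is nondecreasing in $j$.

**Observation 2:** The history of $p(t,x)$ through stage $j$, including all transmission times and headers, is determined by $t$, $x$ and $A_1,\dots,A_j$.

*Proof:* The initial header does not depend on the box. The stage-$j$ router sees only the round-$t$ packets obtained from $x$ by letting coordinate $j$ range over $A_j$. By induction, their earlier histories are determined by the stated data. So is the behavior of the router. ∎

Given $A_1,\dots,A_j$, the value $\omega_j(t,x)$ is therefore well defined for all $x\in A_1\times\dots\times A_j\times[n_{j+1}]\times\dots\times[n_h]$.

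**Observation 3:** Suppose all round-$t$ packets of a $j$-line have $\omega_{j-1}=\omega$. For an integer $z\le u$, at most $(z-\omega+1)^+$ of them have $\omega_j\le z$.

*Proof:* None arrives before $t+j-1+\omega$. Those counted finish strictly before $t+j+z+1$, and each needs one unit of service. ∎

**Step 1: Choose a box on which every line collides.** For $j=h,\dots,1$, in that order, set
$$n_j=m\,(u+2)^{R\,m^{j-1}n_{j+1}\cdots n_h}.$$
These numbers do not depend on the scheduler.

Suppose $A_1,\dots,A_{j-1}$ have been chosen. To each $a\in[n_j]$ attach the table of values $\omega_{j-1}(t,x)$, over all regular $t$ and all
$$x\in A_1\times\dots\times A_{j-1}\times\{a\}\times[n_{j+1}]\times\dots\times[n_h].$$
The table is indexed by $(t,x_{-j})$. There are at most $n_j/m$ possible tables, so some $m$ values of $a$ have the same table. Let these form $A_j$.

In the resulting box, $\omega_{j-1}(t,\cdot)$ is constant on every $j$-line, for every $j$ and every regular $t$.

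**Step 2: Count the survivors.** Fix a regular round. For $0\le z\le u$, let $C_j(z)$ be the number of $x\in A$ with $\omega_j\le z$. Exactly $C_{j-1}(z')/m$ of the $j$-lines have common value $\omega\le z'$. Observation 3 gives
$$C_j(z)\le\sum_{j\text{-lines}}(z-\omega+1)^+=\frac1m\sum_{z'=0}^{z}C_{j-1}(z').$$
Since $C_0(z)=m^h$, induction gives $C_j(z)\le m^{h-j}\binom{z+j}{j}$.

Take $u=\lfloor\kappa(m-1)+d\rfloor$. A packet of a regular round with queueing delay at most $\kappa s_p+d$ has $\omega_h\le u$. Even if all packets of the other rounds meet the relaxed target, the fraction that meets it is at most
$$\frac1{m^h}\binom{u+h}{h}+\frac{m-1}{R}.$$
The first term tends to $\kappa^h/h!$ as $m\to\infty$. Choosing first $m$ and then $R$ large proves Theorem 1. ∎

## C A Deterministic Scheduler for Arbitrary Link Speeds

**Algorithm:** All packets start live. A packet at stage $j$ dies when its waiting exceeds $js_p/k$. A router always transmits a live packet of the highest stage present, if there is one. It interrupts a live packet only for one of strictly higher stage, and the interrupted packet dies.

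**Proof of Theorem 2:** Let $a_j$ count the live transmissions started at stage $j$ in the whole network, with $a_0=0$. Let $S_j=\sum_{i\ge j}a_i$. The $a_k$ packets started at stage $k$ are never interrupted, and they are on time.

**Step 1: At most $(k+1)S_j$ packets reach stage $j$ live and die before starting it.** Fix a router with transmission time $T$. Let $B$ be the union of the intervals $[\tau,\tau+T]$ over its live starts $\tau$ of stage at least $j$.

A packet of the stated kind is present and live throughout
$$E_p=[\,r_p+(j-1)s_p/k,\ \ r_p+js_p/k\,].$$
It is never chosen, so $E_p$ lies in a connected component $I$ of $B$. In particular, $s_p/k\le|I|$. Its window extends at most $(j-1)|I|$ to the left of $I$ and at most $(k-j)|I|$ to the right. All windows associated with $I$ therefore lie in one interval of length $k|I|$.

If $I$ is formed from $n\ge1$ starts, then $|I|\le nT$. Observation 1 bounds the number of these packets by $kn+1\le(k+1)n$. Sum over components and routers.

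**Step 2: Combine the stages.** By Step 1, at most $(k+2)S_j$ packets reach stage $j$ live. Each interruption of a live packet at stage $j-1$ is caused by a different start of stage at least $j$. So at least $N_j+a_{j-1}-S_j$ packets reach stage $j$ live. It follows that
$$S_{j-1}+N_j\le(k+4)S_j.$$
The quantities $U_j=S_j+\sum_{i>j}N_i$ thus satisfy $U_{j-1}\le(k+4)U_j$. Hence $N\le U_0\le(k+4)^ka_k$. ∎

## D Approaching the Ceiling in Slotted Networks

### D.1 Main Proof

To gain a factor $e$ per stage, we let a packet borrow slack from later stages. The following function, constructed in §D.2, measures what a packet is worth after borrowing.

**Lemma 1.** *For every $g\in(1,e)$ there are $w>0$ and a continuous nonincreasing function $v:[0,w]\to(0,1]$ with $v(0)=1$ and*
$$\int_{(y-1)^+}^{w}v(z)\,dz=g\,v(y)\qquad(0\le y\le w).$$

**Constants:** Fix $g$ with $\max(1,\gamma)<g<e$. Take $w$ and $v$ from Lemma 1, and let $\nu=v(w)$. Choose $\varepsilon\in(0,1)$ so small that
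$$g':=g-\varepsilon/\nu>(1+2\varepsilon)(1+3\varepsilon)\gamma.$$
Choose a positive integer $K$ with $(1+\varepsilon)^{K-1}\ge w/\varepsilon^2$. None of these constants depends on $k$. Finally, put
$$H=k-1+w,\qquad G=(1+3\varepsilon)H+5w.$$

**Algorithm:** Packet $p$ has *scale* $L_p=s_p+1$ and *color* $\lfloor\log_{1+\varepsilon}L_p\rfloor\bmod K$. At stage $j$, with waiting $q$, its *age* is
$$\bigl(Hq/L_p-(j-1)\bigr)^+.$$
Packets start live and die when their age is at least $w$. In each slot $[t,t+1)$, a router sends a live packet if it has one. It prefers the highest stage, then the highest color, then the smallest age.

A packet served live at stage $k$ has $q<L_p$. Since $q$ is an integer, the packet is on time. A packet served with age $y$ reaches its next stage with age $(y-1)^+$.

The colors separate packets whose scales are comparable but not nearly equal. This is what keeps the leading constant of $G$ close to $1$ in the next lemma.

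Fix a stage $j$ and a color $c$, and count over the whole network:

- $P$ is the set of packets of color $c$ that reach stage $j$ live, and $a_p$ is the age of $p\in P$ on arrival.
- $M(z)$ is the number of packets of $P$ served at stage $j$ with age less than $z$.
- $X_{j,c}$ is the number of live transmissions of higher stage, or of stage $j$ and higher color.

**Lemma 2.** *For $0<z\le w$,*
$$\sum_{p\in P}\bigl((z-a_p)^+-\varepsilon\bigr)\le G\,\bigl(M(z)+X_{j,c}\bigr).$$

We prove this in §D.3.

**Step 1: Average over the threshold.** Let $\Phi_{j,c}$ be the sum of $v(\text{age at service})$ over the packets of color $c$ served live at stage $j$. Put $\Phi_{0,c}=0$. Let $N_{j,c}$ count the packets of color $c$ whose first stage is $j$.

Draw $Z\in(0,w]$ with $\Pr[Z>y]=v(y)$ for $0\le y<w$. Then
$$\mathbb E\,M(Z)=\Phi_{j,c},\qquad \mathbb E\,(Z-a_p)^+=\int_{a_p}^wv.$$
If $p$ was served at stage $j-1$ with age $y$, Lemma 1 shows that this integral is $g\,v(y)$. Also $g\,v(y)-\varepsilon\ge g'v(y)$, because $v\ge\nu$. If $j$ is the first stage of $p$, then $a_p=0$, and the same calculation applies with $y=0$. Taking expectations in Lemma 2 gives
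$$g'\,(\Phi_{j-1,c}+N_{j,c})\le G\,(\Phi_{j,c}+X_{j,c}).\tag{1}$$

**Step 2: Combine the colors.** Put $\lambda=1+1/(\varepsilon\nu)$, $C=\lambda^K$ and $\Phi_j=\sum_{c=0}^{K-1}\lambda^c\Phi_{j,c}$. Every live transmission has value at least $\nu$, so
$$X_{j,c}\le\frac1\nu\Bigl(\sum_{c'>c}\Phi_{j,c'}+\sum_{i>j}\Phi_i\Bigr).$$
For every $c'\le K$ we have $\nu^{-1}\sum_{c<c'}\lambda^c\le\varepsilon\lambda^{c'}$. Multiplying (1) by $\lambda^c$ and summing therefore gives
$$g'\,(\Phi_{j-1}+N_j)\le G\Bigl((1+\varepsilon)\Phi_j+C\sum_{i>j}\Phi_i\Bigr).\tag{2}$$

**Step 3: Combine the stages.** Let $\rho=(1+2\varepsilon)G/g'$. For large $k$ we have $\rho\ge2$ and $C/(\rho-1)\le\varepsilon$. We show by downward induction on $j$ that
$$\Phi_{j-1}+N_j\le\rho^{k-j+1}\Phi_k.$$
Suppose $\Phi_i\le\rho^{k-i}\Phi_k$ for all $i\ge j$, which is trivial for $j=k$. Then $\sum_{i>j}\Phi_i\le\rho^{k-j}\Phi_k/(\rho-1)$. The right side of (2) is thus at most $G(1+2\varepsilon)\rho^{k-j}\Phi_k$, as required.

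Summing over $j$ gives $N\le2\rho^k\Phi_k$. At least $\Phi_k/C$ packets are on time, so the on-time fraction is at least $\rho^{-k}/(2C)$. As $k\to\infty$,
$$\frac\rho k\to\frac{(1+2\varepsilon)(1+3\varepsilon)}{g'}<\frac1\gamma.$$
The fraction is therefore at least $(\gamma/k)^k$ for large $k$. Together with Theorem 1 and Stirling's formula, this proves Theorem 3. ∎

### D.2 Proof of Lemma 1

Define a continuous function on $[0,\infty)$ by $v=1$ on $[0,1]$ and $g\,v'(y)=-v(y-1)$ for $y>1$. We claim that $v$ has a zero.

*Proof by contradiction:* Otherwise $v$ is positive and nonincreasing. For $y\ge1$,
$$g\,v(y)\ge g\bigl(v(y)-v(y+\tfrac12)\bigr)=\int_y^{y+1/2}v(z-1)\,dz\ge\tfrac12\,v(y-\tfrac12).$$
So $Q(y)=v(y-1)/v(y)$ lies in $[1,4g^2]$ for $y\ge2$. Integrating $-v'/v=Q/g$ gives
$$\ln Q(y)=\frac1g\int_{y-1}^yQ(z)\,dz\qquad(y\ge2).$$
Hence $b=\liminf_{y\to\infty}Q(y)\in[1,4g^2]$ satisfies $\ln b\ge b/g$. This contradicts $\ln b\le b/e<b/g$.

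Let $w+1$ be the first zero. Then $w>0$, and $v$ is positive and nonincreasing on $[0,w]$. For $y\in[0,w]$, integrating the differential equation from $\max(y,1)$ to $w+1$ gives the identity in the lemma. ∎

### D.3 Proof of Lemma 2

Put $\delta_p=z-a_p\le w$. Packets with $\delta_p<\varepsilon$ contribute nothing positive. Packets served with age less than $z$ contribute at most $wM(z)$. Call the remaining packets of $P$ *blocked*. It suffices to show that
$$\sum_{p\text{ blocked}}\delta_p\le(G-w)\bigl(M(z)+X_{j,c}\bigr).\tag{3}$$

**Step 1: A blocked packet sees a long busy interval.** Fix a router. Let $B$ be the union of its slots that carry a transmission counted by $M(z)$ or $X_{j,c}$. For a packet blocked at this router, define
$$J_p=\bigl[\,r_p+(j-1+a_p)L_p/H,\ \ r_p+(j-1+z)L_p/H\,\bigr).$$
This interval has length $\delta_pL_p/H$. The packet arrives at an integer time no later than its left endpoint.

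For $\tau\in J_p$, the packet has therefore arrived by time $\lfloor\tau\rfloor$, and its age up to that time is less than $z$. Being blocked, it is still waiting, and the router sends another packet of at least its priority. That slot belongs to $B$. Hence $J_p$ lies in a single component of $B$.

**Step 2: Bound the contribution of one component.** Let $I$ be a component of length $\ell$, and consider the blocked packets with $J_p\subseteq I$. The original transmission of $p$ occupies a unit interval inside $W_p=[r_p,r_p+L_p)$, and $J_p\subseteq W_p$. These transmissions are disjoint, so an interval of length $D$ contains $W_p$ for at most $D$ packets.

*(i) Packets with $L_p\le\varepsilon H\ell/w$.* Their intervals $W_p$ meet $I$, so they lie in one interval of length $\ell+2\varepsilon H\ell/w$. Their $\delta_p$ sum to at most $(w+2\varepsilon H)\ell$.

*(ii) All other packets.* Since $\varepsilon L_p/H\le|J_p|\le\ell$, their scales lie in $(\varepsilon H\ell/w,\ H\ell/\varepsilon]$. Any two of these scales have ratio less than $w/\varepsilon^2\le(1+\varepsilon)^{K-1}$. The packets have the same color, so they have the same value of $\lfloor\log_{1+\varepsilon}L_p\rfloor$. If $L$ is their smallest scale, then all their scales lie in $[L,(1+\varepsilon)L]$.

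Each $W_p$ extends at most $(j-1+w)L_p/H$ to the left of $J_p$ and at most $(H-j+1)L_p/H$ to the right. The number of these packets is therefore at most
$$\ell+(1+w/H)(1+\varepsilon)L.$$
Each has $\delta_p\le\min(w,H\ell/L)$. Using the first bound on the first term and the second bound on the second, their $\delta_p$ sum to at most $w\ell+(H+w)(1+\varepsilon)\ell$.

Cases (i) and (ii) together contribute at most $((1+3\varepsilon)H+4w)\ell=(G-w)\ell$. The lengths of all components at all routers sum to $M(z)+X_{j,c}$, which proves (3). ∎

## E Randomized Schedulers

### E.1 Achieving $1/(32k)$

**Algorithm:** The ingress marks $p$ live with probability $1/(16k)$ and draws $d_p$ uniformly from $[0,s_p]$. All choices are independent. At each congestion point, a live packet is due to start at exactly $r_p+d_p$. Whenever several live packets are due or in transmission at a router, it keeps one with the least $s_p$, and the others die.

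**Proof:** Fix $p$, with slack $s$, and one of its congestion points, with transmission time $T$. A *rival* is another packet through this router that has slack at most $s$ and whose window is within distance $T$ of the window of $p$. Only a rival can kill $p$ here.

The windows of $p$ and its rivals lie in an interval of length $3s+2T$. By Observation 1, there are at most $3s/T+2$ rivals. Given a rival's delay, its planned transmission overlaps that of $p$ with probability at most $\min(1,2T/s)$, read as $1$ when $s=0$. Checking $s\le2T$ and $s>2T$ separately shows that
$$(3s/T+2)\min(1,2T/s)\le8.$$

By a union bound over the path, some initially live rival overlaps $p$ with probability at most $8k/(16k)=1/2$. This event is independent of the mark on $p$. Every packet is therefore on time with probability at least $1/(32k)$. ∎

### E.2 The Ceiling $10/(k+4)$

The claim is trivial for $k=1$. Otherwise use the network of §B.1 with $m=2$, $u=1$ and all $n_j=n$. Draw the $A_j$ as independent uniform two-element subsets of $[n]$. Fix all random bits of the scheduler, so that Observations 2 and 3 apply.

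Fix a regular round, draw $x$ uniformly from $A$, and put $\Psi_j=\mathbb E[2-\omega_j(t,x)]$. Write $A_j=\{x_j,x_j'\}$. At stage $j$ the packet meets one partner, obtained by replacing $x_j$ with $x_j'$.

Condition on $(x_i,x'_i)$ for all $i\ne j$. By Observation 2, the two packets' values of $\omega_{j-1}$ are $F(x_j)$ and $F(x_j')$ for one fixed function $F:[n]\to\{0,1,2\}$. Let $\pi_0$ and $\pi_1$ be the fractions of $[n]$ on which $F$ equals $0$ and $1$. The probability that the two values are equal and at most $1$ is at least
$$\pi_0^2+\pi_1^2-\frac1n\ \ge\ \frac{(2\pi_0+\pi_1)^2}{5}-\frac1n.$$

In that event, Observation 3 shows that $\omega_j>\omega_{j-1}$ for at least one of the two packets. The packet and its partner are exchangeable, and $\mathbb E[2\pi_0+\pi_1]=\Psi_{j-1}$. Jensen's inequality gives
$$\Psi_j\le\Psi_{j-1}-\frac{\Psi_{j-1}^2}{10}+\frac1{2n}.$$

On $[0,2]$ the map $\psi\mapsto\psi-\psi^2/10$ is increasing and $1$-Lipschitz. For $\psi>0$, it raises $1/\psi$ by at least $1/10$. Since $\Psi_0=2$,
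$$\Psi_h\le\frac{10}{h+5}+\frac h{2n}.$$

An on-time packet of a regular round has $\omega_h\le1$, and only one round is not regular. The expected on-time fraction is thus at most $10/(k+4)+h/(2n)+1/R$. This remains true after averaging over the scheduler's bits, so it holds for some fixed box. Letting $n$ and $R$ grow completes the proof of Theorem 4. ∎

## F LSTF Guarantees No Positive Fraction with Three Congestion Points

We lengthen one flow in the example of [1, Appendix G.3]. Take routers $\alpha_0,\alpha_1,\alpha_2$ with unit transmission times and no propagation delays. The original schedule is as follows, for $i=1,\dots,n$.

| Packet | Input time | Path | Start times | Slack |
|---|---|---|---|---|
| $a$ | $0$ | $\alpha_0,\alpha_1,\alpha_2$ | $0,1,4$ | $2$ |
| $b$ | $0$ | $\alpha_0$ | $1$ | $1$ |
| $c_i$ | $i+1$ | $\alpha_1$ | $i+1$ | $0$ |

With equal-size packets, LSTF orders the packets at a router by $r_p+s_p$ [1, Appendix E]. It sends $b$ before $a$, so $a$ reaches $\alpha_1$ at time $2$. There $a$ has key $3$, and $c_i$ has key $i+1$.

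For $i\ge3$, packet $c_i$ is served after $a,c_1,\dots,c_{i-1}$, none of which arrives before time $2$. It finishes no earlier than $i+3$, while $o(c_i)=i+2$. At most four of the $n+2$ packets are on time. ∎
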